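# HOW FAR THE TURN ANGLES OF PIECEWISE LINEAR PATHS WITH $n$ TURNS CAN BE REDUCED CONTINUOUSLY: SHARP LOWER BOUNDS AND THE HOMOTOPY TYPE OF THE ADMISSIBLE SET

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set $\boldsymbol S^{(n)}(A,B,\varphi)$ of polygonal lines that join distinct points $A,B\in\mathbb R^d$, $d\ge2$, and have $n$ turns of angle at most $\varphi\in(0,\pi)$. Segment lengths and end directions are free, and zero turns are allowed. For $n\varphi\le\pi$ this set is homeomorphic to a convex set. For $n\varphi>\pi$ it is homotopy equivalent to a wedge of two spheres, of dimensions $d-1$ and $(k+1)(d-1)-1$, where $k=\lfloor n/(\lfloor\pi/\varphi\rfloor+1)\rfloor$ (Theorem 1). From this we obtain the exact limit of continuous procedures, such as corner cutting, that lower the turn angles of all admissible lines while keeping $A$, $B$ and $n$ fixed (Theorem 2). If $n\varphi>\pi$ and the lines must stay admissible, the bound $\varphi$ can be lowered to $\psi$ if and only if $\psi>\pi/\lfloor n/k\rfloor$. To go further, a procedure must temporarily create a turn larger than $\pi/\lfloor n/(k+1)\rfloor$. Even then it cannot reach $\pi/n$, as long as the intermediate turns obey some bound below $\pi$.

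**Keywords:** polygonal line, turn angle, admissible set, corner cutting, lower bound, homotopy type, spherical cap.

## Introduction

A route with a prescribed number of bounded turns is usually sought by enumerating admissible routes or by improving them gradually. For both purposes one wants a simple description of the admissible set, and a way of moving routes away from the constraints. Nefedov [1] provides both in the plane when the permitted turns add up to less than $\pi$. Here we determine how far results of this kind can be taken when that restriction is removed.

Let $d\ge2$, $n\ge1$, $\varphi\in(0,\pi)$, and let $A=B^{(0)}$ and $B=B^{(n+1)}$ be distinct points of $\mathbb R^d$. Angles are unoriented and lie in $[0,\pi]$. As in [1], $\boldsymbol S^{(n)}(A,B,\varphi)\subset\mathbb R^{dn}$ consists of the sequences $(B^{(1)},\dots,B^{(n)})$ whose edge vectors $V_i=B^{(i+1)}-B^{(i)}$ satisfy

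$$V_i\ne0\quad(i=0,\dots,n),\qquad \angle(V_{i-1},V_i)\le\varphi\quad(i=1,\dots,n).\tag{0.1}$$

Since $A,B,n$ are fixed, we abbreviate this set to $X(\varphi)$. We write $X^\circ(\varphi)$ for its subset on which all the inequalities in (0.1) are strict.

For $d=2$ and $n\varphi<\pi$, Theorem 2 of [1] describes $X(\varphi)$ by a product-like formula: the vertices are chosen one after another, and every partial choice can be completed. The description is extended to $d=3$ and $n\varphi\le\pi$ in [2]. Remark 0.5 of [1] states that the formula can be used for all values of $n\varphi$. Our first result shows that the set being described nevertheless changes its shape as soon as $n\varphi>\pi$, and does so again at a series of further thresholds. Put

$$m(\varphi)=\lfloor\pi/\varphi\rfloor+1,\qquad k(\varphi)=\lfloor n/m(\varphi)\rfloor,\qquad N(\varphi)=(k(\varphi)+1)(d-1)-1.\tag{0.2}$$

Thus $m(\varphi)\ge2$ is the least number of turns whose sum can exceed $\pi$, and $k(\varphi)$ is the number of disjoint groups of that size. The thresholds are

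$$\varphi_j=\frac{\pi}{\lfloor n/j\rfloor}\quad(j=1,\dots,n),\qquad\text{so that}\qquad k(\varphi)\ge j\iff\varphi>\varphi_j.\tag{0.3}$$

Below, $\mathbb S^r$ is the $r$-dimensional sphere, $\vee$ denotes union at one point, and $\simeq$ denotes homotopy equivalence.

**Theorem 1.** *Let $d\ge2$, $n\ge1$, $A\ne B$ and $\varphi\in(0,\pi)$.*

1. *If $n\varphi\le\pi$, then $X(\varphi)$ is homeomorphic to the product of $n$ closed $(d-1)$-balls and $n$ open half-lines.*
2. *If $n\varphi>\pi$, then $X(\varphi)\simeq\mathbb S^{d-1}\vee\mathbb S^{N(\varphi)}$.*

Section 2 contains the proof. To compare different bounds, we also need to understand the inclusions between the admissible sets.

**Lemma 1.** *If $0<\psi\le\varphi<\pi$ and $k(\psi)=k(\varphi)$, then the inclusion $X(\psi)\subset X(\varphi)$ is a homotopy equivalence.*

This is proved in Section 3 by constructing a sphere of admissible lines explicitly.

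The convergence proof for the grid method of [1] rests on a corner-cutting construction [1, Statement 5.3]. It applies for $d=2$, $\varphi<\pi/2$ and $n\varphi<\pi$ to lines whose vertices are at least a given distance apart. It slides each vertex along the next segment, by formulas that depend continuously on the line, and so lowers the angle bound slightly. We ask how much the best possible continuous construction can gain.

Let $0<\psi\le\varphi\le\chi<\pi$. A **reduction from $\varphi$ to $\psi$ within $\chi$** is a continuous map

$$F:X(\varphi)\times[0,1]\to X(\chi),\qquad F(W,0)=W,\quad F(W,1)\in X(\psi)\quad\text{for all }W.\tag{0.4}$$

The case $\chi=\varphi$ means that the lines remain admissible throughout.

**Theorem 2.** *Let $d\ge2$, $n\ge1$, $A\ne B$, $0<\psi\le\varphi\le\chi<\pi$ and $k=k(\varphi)$.*

1. *If $n\varphi\le\pi$, a reduction (0.4) always exists.*
2. *If $n\varphi>\pi$ and $\chi\le\varphi_{k+1}$ (which includes $\chi=\varphi$), a reduction exists if and only if $\psi>\varphi_k$.*
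3. *If $n\varphi>\pi$ and $\chi>\varphi_{k+1}$, a reduction exists if and only if $\psi>\pi/n$.*

We derive Theorem 2 from Theorem 1 and Lemma 1 in Section 4.

**Example 0.1.** Let $n=12$ and $\varphi=50^\circ$, so that $k=3$. The admissible set has the homotopy type of $\mathbb S^1\vee\mathbb S^3$ in the plane and of $\mathbb S^2\vee\mathbb S^7$ in space. Its turns can be reduced continuously to any bound above $45^\circ$. They cannot be reduced to $45^\circ$, even if intermediate turns of $60^\circ$ are permitted. If intermediate turns of $61^\circ$ are permitted, every bound above $15^\circ$ can be reached, but $15^\circ$ cannot.

**Remark 0.1.** By Theorem 1, $X(\varphi)$ is path connected, so each single line can be straightened completely. The obstruction concerns continuous dependence on the line. It is strong when there are many turns. If $m=m(\varphi)$ and $n\ge m^2$, then $n-km<m\le k$, whence $\varphi_k=\pi/m$. Every reduction within $\varphi$ then gains less than $\varphi-\pi/m<\varphi^2/\pi$.

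Theorem 1 also limits the possible reformulations of the optimization problem over $X(\varphi)$ posed in [1]. The following statement is proved in Section 5.

**Statement 0.1.** *Let $n\varphi>\pi$.*

1. *Suppose that $X(\varphi)$ is homeomorphic to a union of $r$ convex subsets of a Euclidean space, either all open or all closed in that union. Then $r\ge(k(\varphi)+1)(d-1)+1$.*
2. *Every smooth function on $X^\circ(\varphi)$ with compact sublevel sets and nondegenerate critical points has a critical point of index $N(\varphi)$.*

**Remark 0.2.** The closest topological results known to us concern smooth curves in dimension two. Saldanha and Zühlke [3] consider curves on complete flat surfaces with prescribed end points and end directions, and with curvature in an open interval. They prove that each component of this space is contractible or has the homotopy type of a sphere, and that spheres of all positive dimensions occur. Ayala [4] counts the components for plane curves of bounded curvature with free end directions. In those problems the turning radius sets a length scale, and the total turning is unlimited. In (0.1) there is no length scale, and the number of turns is limited. We know of no earlier computation of the homotopy type of $X(\varphi)$ for $n\varphi>\pi$ in any dimension. For $d=2$ we borrow from [3] the separation of curves according to whether their direction varies by more than $\pi$.

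## 1. Preliminary information

Put $q=d-1$, and let $\mathbb S=\mathbb S^q$ be the unit sphere of $\mathbb R^d$. After a similarity we may assume that $A=0$ and $B=e\in\mathbb S$. We identify a line with its sequence of edges $V=(V_0,\dots,V_n)$ and write $\Sigma V=V_0+\dots+V_n$. Homology and cohomology have integer coefficients. For the theorems of Hurewicz and Whitehead and other standard homotopy theory we refer to [5].

### 1.1. Sequences of directions

For $x\in\mathbb S$ define the closed and open caps

$$K(x,r)=\{y\in\mathbb S\mid\angle(x,y)\le r\},\qquad O(x,r)=\{y\in\mathbb S\mid\angle(x,y)<r\}.$$

Let $p=-e$ and $D=K(p,\pi/2)$. The hemisphere $D$ consists of the directions $x$ with $\langle x,e\rangle\le0$.

For $x,y\in\mathbb S$ with $x\ne-y$, let $R(x,y)$ be the rotation that takes $x$ to $y$ and fixes all vectors orthogonal to both. It depends continuously on $(x,y)$.

We introduce the sets

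$$P=\{u=(u_0,\dots,u_n)\in(\mathbb S)^{n+1}\mid\angle(u_{i-1},u_i)<\varphi,\ i=1,\dots,n\},$$

$$Y=P\cap D^{n+1},\qquad M=P\setminus Y.$$

The sets $\bar P$ and $\bar M$ are defined in the same way, with $\le\varphi$ in place of $<\varphi$. We write $P(\varphi)$, $M(\varphi)$ when the bound matters. Let $\rho(u)=u_0$.

**Statement 1.1.** *The map $\rho:\bar P\to\mathbb S$ is a fibre bundle with fibre $K(e,\varphi)^n$. The map $\rho:P\to\mathbb S$ and the inclusion $M\subset\bar M$ are homotopy equivalences.*

***Proof.*** For $u_0\ne-e$ put

$$G_0=R(e,u_0),\qquad G_i=R(u_{i-1},u_i)G_{i-1},\qquad w_i=G_{i-1}^{-1}u_i.$$

Then $G_ie=u_i$ and $w_i\in K(e,\varphi)$. The sequence $u$ can be recovered recursively from $(u_0,w_1,\dots,w_n)$. This trivializes $\bar P$ over $\mathbb S\setminus\{-e\}$, and a rotation gives a trivialization near $-e$. In these charts $P$ has the contractible fibre $O(e,\varphi)^n$, so $\rho:P\to\mathbb S$ is a homotopy equivalence.

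The charts also show that $\bar P$ is a topological manifold with boundary whose interior is $P$. Its open subset $\bar M$ is therefore a manifold with boundary whose interior is $M$. By the collar theorem [6], the inclusion of the interior is a homotopy equivalence. □

The next statement removes both the segment lengths and the condition on the end point.

**Statement 1.2.** *The map $V\mapsto(V_0/|V_0|,\dots,V_n/|V_n|)$ gives homotopy equivalences $X(\varphi)\to\bar M$ and $X^\circ(\varphi)\to M$.*

***Proof.*** Let $T_+$ be the set of all $V$ that satisfy (0.1) and $\langle\Sigma V,e\rangle>0$. Writing $z=\Sigma V$, consider the map

$$V\mapsto\big(z,\ |z|^{-1}R(z/|z|,e)V\big).\tag{1.1}$$

It is a homeomorphism of $T_+$ onto the product of an open half-space and $X(\varphi)$, and it takes $X(\varphi)$ to $\{e\}\times X(\varphi)$. Hence $X(\varphi)$ is a deformation retract of $T_+$.

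Write $V_i=\ell_iu_i$ with $\ell_i>0$ and $u_i\in\mathbb S$, and put $h_i=\langle u_i,e\rangle$. Then

$$T_+=\Big\{(u,\ell)\in\bar M\times(0,\infty)^{n+1}\ \Big|\ \sum_i\ell_ih_i>0\Big\}.$$

The projection to $\bar M$ has convex fibres. It has the continuous section

$$\ell_i=h_i^++\varepsilon,\qquad h_i^+=\max\{h_i,0\},\qquad\varepsilon=\frac1{n+2}\sum_j(h_j^+)^2>0,\tag{1.2}$$

because $\sum_i\ell_ih_i\ge(n+2)\varepsilon-(n+1)\varepsilon>0$. Linear interpolation in $\ell$ retracts $T_+$ onto this section. The argument for strict inequalities is identical. □

The equivalences $X(\varphi)\to\bar M(\varphi)\leftarrow M(\varphi)$ commute with the inclusions obtained by increasing $\varphi$. In all homotopy questions we may therefore replace $X$ by $M$.

### 1.2. Cohomology of intersections of caps

Let $H_c^*$ denote sheaf cohomology with compact supports. We apply it to locally closed subsets of manifolds, where it agrees with Alexander–Spanier cohomology with compact supports. We use the following standard facts; see [7] for (H1)–(H3) and [8, Section 6.9] for (H4).

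**(H1)** If $E'$ is open in $E$, there is an exact sequence

$$\cdots\to H_c^i(E')\to H_c^i(E)\to H_c^i(E\setminus E')\to H_c^{i+1}(E')\to\cdots.$$

**(H2)** If $f:E\to E'$ is continuous and $H_c^*(f^{-1}(y))=0$ for every $y\in E'$, then $H_c^*(E)=0$. This follows from the Leray spectral sequence with compact supports.

**(H3)** $H_c^i(E\times\mathbb R^q)\cong H_c^{i-q}(E)$, and $H_c^i(E\times K)\cong H_c^i(E)$ for a nonempty compact convex set $K$.

**(H4)** If $E'$ is a closed subset of an oriented $\nu$-manifold $E$ without boundary, then $H_i(E,E\setminus E')\cong H_c^{\nu-i}(E')$.

**Statement 1.3.** *Let $K$ be a closed cap of radius in $[0,\pi)$ and $O$ an open cap of radius in $(0,\pi)$. If neither contains the other, then $H_c^*(K\cap O)=0$.*

***Proof.*** The set $K'=\mathbb S\setminus O$ is a closed cap. Since $O\not\subset K$, some point lies outside $K\cup K'$. Stereographic projection from this point takes $K$ and $K'$ to closed Euclidean balls, the first possibly of radius zero. They meet, since $K\not\subset O$. Thus both $K$ and $K\cap K'$ become nonempty compact convex sets, and the restriction $H_c^*(K)\to H_c^*(K\cap K')$ is an isomorphism. Apply (H1) to the open subset $K\cap O=K\setminus K'$ of $K$. □

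For $0\le r<\pi$ the two possible inclusions are characterized by

$$O(y,\varphi)\subset K(p,r)\iff\angle(p,y)\le r-\varphi,\qquad K(p,r)\subset O(y,\varphi)\iff\angle(p,y)<\varphi-r.\tag{1.3}$$

Finally, identify $\mathbb R^q$ with $e^\perp$ and define

$$\operatorname{Exp}(y)=p\cos|y|+\frac{y}{|y|}\sin|y|,\qquad\operatorname{Exp}(0)=p.$$

This smooth map is injective on $\{|y|<\pi\}$, and its differential at $0$ is the identity. It scales radial tangent vectors by $1$ and those orthogonal to the radius by $|\sin|y||/|y|\le1$. Hence

$$\angle(\operatorname{Exp}y,\operatorname{Exp}y')\le|y-y'|\qquad\text{for all }y,y'\in\mathbb R^q.\tag{1.4}$$

Also, $\operatorname{Exp}y\notin D$ whenever $\pi/2<|y|<3\pi/2$.

## 2. Proof of Theorem 1

In this section $m,k,N$ are the numbers (0.2).

The main step is to compute $H_c^*(Y)$ by eliminating $u_0,u_1,\dots$ one at a time. After each elimination, the first remaining direction is effectively confined to a cap. This cap shrinks, turns into an open cap, grows, and returns to $D$ after $m$ steps. The passage from a shrinking closed ball to a growing open ball is familiar from the sheaf quantization of the geodesic flow [9]; no result of that paper is needed here.

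**Statement 2.1.** *The group $H_i(P,M)$ is $\mathbb Z$ for $i=N+1$ and is zero for all other $i$.*

***Proof.*** For $j=0,\dots,n$, let $b\in\{0,\dots,m-1\}$ be the remainder of $j$ modulo $m$. Then $b\varphi\le\pi$. Define a subset of $D$ by

$$C_j=\begin{cases}K(p,\pi/2-b\varphi),&b\varphi\le\pi/2,\\ O(p,b\varphi-\pi/2),&b\varphi>\pi/2.\end{cases}$$

Put

$$Z_j=\{(u_j,\dots,u_n)\in D^{n-j+1}\mid\angle(u_{i-1},u_i)<\varphi,\ j<i\le n\},\qquad Y_j=Z_j\cap\{u_j\in C_j\}.$$

Then $Y_0=Y$, $Y_n=C_n$, and each $Y_j$ is open or closed in $Z_j$.

For $j<n$, let $f:Y_j\to Z_{j+1}$ be the map that forgets $u_j$. Its fibre over a sequence with $u_{j+1}=y$ is $C_j\cap O(y,\varphi)$. There are three kinds of step.

**(a)** *$C_j=K(p,r)$ with $r\ge\varphi$.* Here $C_{j+1}=K(p,r-\varphi)$. By (1.3) and Statement 1.3, the fibres over $Z_{j+1}\setminus Y_{j+1}$ have $H_c^*=0$. By (H2) and (H1),

$$H_c^*(Y_j)\cong H_c^*\big(f^{-1}(Y_{j+1})\big).\tag{2.1}$$

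Over $Y_{j+1}$ the fibre is all of $O(y,\varphi)$. The rotations $R(y,p)$ identify $f^{-1}(Y_{j+1})$ with $O(p,\varphi)\times Y_{j+1}$. Therefore $H_c^i(Y_j)\cong H_c^{i-q}(Y_{j+1})$.

**(b)** *$C_j=K(p,r)$ with $r<\varphi$.* We have $\pi/2<(b+1)\varphi\le\pi$. The upper bound is clear for $b=0$, and for $b\ge1$ it follows from $b+1\le2b$. Thus $C_{j+1}=O(p,\varphi-r)$. Again (1.3) and Statement 1.3 give (2.1). This time $f^{-1}(Y_{j+1})=K(p,r)\times Y_{j+1}$, so $H_c^i(Y_j)\cong H_c^i(Y_{j+1})$.

**(c)** *$C_j=O(p,r)$, where $0<r\le\pi/2$.* Here

$$C_{j+1}=\{y\in D\mid\angle(p,y)<r+\varphi\}.$$

This also holds for $b=m-1$, when $r+\varphi>\pi/2$ and $C_{j+1}=D$. By the triangle inequality, $Y_j$ is an open subset of $O(p,r)\times Y_{j+1}$. The projection of its complement to $Y_{j+1}$ has fibres

$$O(p,r)\cap K(-y,\pi-\varphi),\qquad y\in C_{j+1}.$$

The first cap is not contained in the second, because it meets $O(y,\varphi)$. The second is not contained in the first, because $\angle(p,-y)\ge\pi/2\ge r$. By Statement 1.3 and (H2), the complement has $H_c^*=0$. Now (H1) and (H3) give $H_c^i(Y_j)\cong H_c^{i-q}(Y_{j+1})$.

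It remains to add up the shifts of degree. Let $\epsilon=0$ if $C_n$ is a closed cap and $\epsilon=1$ if it is an open cap. Then $H_c^*(Y_n)$ is a single group $\mathbb Z$ in degree $\epsilon q$. Each of the $k$ full periods contains exactly one step (b), and the last, incomplete period contains $\epsilon$ such steps. Hence $H_c^*(Y)$ is a single group $\mathbb Z$ in degree

$$(n-k-\epsilon)q+\epsilon q=(n-k)q.$$

The set $Y$ is closed in the oriented manifold $P$ of dimension $(n+1)q$. By (H4), $H_*(P,M)$ is a single group $\mathbb Z$ in degree $(k+1)q=N+1$. □

**Statement 2.2.** *If $n\varphi>\pi$, there is a continuous map $\sigma:\mathbb S\to M$ with $\rho\sigma=\mathrm{id}$.*

***Proof.*** Choose $a\in(\pi/n,\varphi)$ and a unit vector $w\in\mathbb R^q$. Let $\lambda:[0,\pi]\to[0,1]$ be continuous, equal to $1$ on $[0,\pi/2]$ and to $0$ on $[3\pi/4,\pi]$. For $x=\operatorname{Exp}y$ with $|y|<\pi$, put

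$$\sigma(x)_i=\operatorname{Exp}\big(y+ia\lambda(|y|)w\big),\qquad i=0,\dots,n.$$

Near $x=e$ this is the constant sequence $(x,\dots,x)$, so $\sigma$ extends continuously to $e$. By (1.4), $\sigma(x)\in P$.

If $x\notin D$, then $\sigma(x)\in M$ because $\sigma(x)_0=x$. If $x\in D$, the points $y+iaw$ cannot all lie in the closed ball of radius $\pi/2$, since $na>\pi$. The first one outside this ball has norm less than $3\pi/2$, so its image is not in $D$. □

By Statements 1.1 and 2.2, for $n\varphi>\pi$ the homology sequence of $(P,M)$ breaks into split exact sequences

$$0\to H_{i+1}(P,M)\xrightarrow{\ \partial\ }H_i(M)\xrightarrow{\ \rho_*\ }H_i(\mathbb S)\to0.\tag{2.2}$$

Since $N\ge1$, the manifold $M$ is connected and has the homology of $\mathbb S^q\vee\mathbb S^N$. We now prove the theorem in three cases.

**Case 1: $n\varphi\le\pi$.** We first show that (0.1) implies

$$\Sigma V\ne-tV_0\qquad\text{for all }t\ge0.\tag{2.3}$$

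For $d\le3$ this is contained in [2]. We use the midpoint argument from Horn's proof of Fenchel's theorem [10].

If (2.3) fails, a combination of the directions $u_i$ with positive coefficients vanishes. Join consecutive directions by shortest arcs. The resulting spherical path has length at most $\pi$; let $c$ be its midpoint by arc length. All the products $\langle u_i,c\rangle$ are nonnegative, so all of them vanish. The path therefore has length $\pi$, and each $u_i$ has arc-length parameter $0$ or $\pi$. Then one of the arcs has length $\pi>\varphi$, a contradiction.

Let $X'$ be the set of all $V$ satisfying (0.1) and $V_0=e$. By Statement 1.1, it is homeomorphic to $K(e,\varphi)^n\times(0,\infty)^n$. By (2.3), the maps

$$X'\to X(\varphi),\quad V\mapsto\frac{R(\Sigma V/|\Sigma V|,e)V}{|\Sigma V|};\qquad X(\varphi)\to X',\quad V\mapsto\frac{R(V_0/|V_0|,e)V}{|V_0|}$$

are defined and continuous. They are mutually inverse, since $G=R(x,e)$ implies $R(Ge,e)=G^{-1}$. This proves part 1.

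**Case 2: $n\varphi>\pi$ and $d\ge3$.** We check that $M$ is simply connected. The set $T=P\times(0,\infty)^{n+1}$ of all edge sequences with directions in $P$ is open in $\mathbb R^{d(n+1)}$. It is simply connected because $P\simeq\mathbb S^q$ and $q\ge2$. The equation $\Sigma V=0$ defines a closed submanifold of $T$ of codimension $d\ge3$. By transversality, its complement $T^*$ is also simply connected.

Formula (1.1) and its rotated versions show that $\Sigma:T^*\to\mathbb R^d\setminus\{0\}$ is a fibre bundle with fibre $X^\circ(\varphi)$. It has the section $z\mapsto(z,\dots,z)/(n+1)$. In its homotopy sequence, $\pi_1(X^\circ(\varphi))$ therefore injects into $\pi_1(T^*)=0$. By Statement 1.2, $\pi_1(M)=0$.

By (2.2), the homology of the pair $(M,\sigma(\mathbb S))$ is a single group $\mathbb Z$ in degree $N\ge3$. By the relative Hurewicz theorem, its generator comes from $\pi_N(M,\sigma(\mathbb S))$. Since $\sigma(\mathbb S)$ is a retract of $M$, the group $\pi_N(M)$ maps onto $\pi_N(M,\sigma(\mathbb S))$. So the generator is represented by a based map $\gamma:\mathbb S^N\to M$. The map

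$$\sigma\vee\gamma:\mathbb S^q\vee\mathbb S^N\to M$$

is a homology isomorphism between simply connected spaces of CW type. By Whitehead's theorem it is a homotopy equivalence.

**Case 3: $n\varphi>\pi$ and $d=2$.** Now $N=k$. Choose polar angles $\theta_i$ of the directions $u_i$, measured from $p$, so that $\alpha_i=\theta_i-\theta_{i-1}\in(-\varphi,\varphi)$. Put

$$\omega(\alpha)=\max_i\theta_i-\min_i\theta_i,\qquad\zeta=\tfrac12\big(\max_i\theta_i+\min_i\theta_i\big)\bmod2\pi.$$

The coordinates $(\zeta,\alpha)$ identify $P$ with $\mathbb S^1\times(-\varphi,\varphi)^n$. The preimage of $D$ in $\mathbb R$ consists of intervals separated by gaps of length $\pi$, and a single step cannot cross a gap. Taking $\zeta\in[-\pi,\pi]$, we obtain

$$M=\{(\zeta,\alpha)\mid2|\zeta|+\omega(\alpha)>\pi\}.$$

Let $U=\{\alpha\in(-\varphi,\varphi)^n\mid\omega(\alpha)>\pi\}$. This set is open and nonempty. Cover $M$ by the open sets

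$$M_1=M\cap\{\zeta\ne0\},\qquad M_2=\mathbb S^1\times U.$$

Increasing $|\zeta|$ to $\pi$ retracts $M_1$ onto a cube and $M_1\cap M_2$ onto $\{\pi\}\times U$. Hence $M$ is homotopy equivalent to $\mathbb S^1\times U$ with $\{\pi\}\times U$ collapsed to a point [5, Section 4.G]. This quotient is the unreduced suspension $\operatorname{Susp}U$ with its two poles identified. Thus

$$M\simeq\operatorname{Susp}U\cup(\text{an arc joining the poles})\simeq\operatorname{Susp}U\vee\mathbb S^1.\tag{2.4}$$

By (2.2), $\operatorname{Susp}U$ has the homology of $\mathbb S^k$.

If $k\ge2$, then $H_1(\operatorname{Susp}U)=0$, so $U$ is connected and $\operatorname{Susp}U$ is simply connected. The theorems of Hurewicz and Whitehead give $\operatorname{Susp}U\simeq\mathbb S^k$.

If $k=1$, then $U$ has exactly two components. Write $U=U_+\cup(-U_+)$, where $U_+$ consists of those $\alpha$ for which some sum of consecutive coordinates exceeds $\pi$. Increasing every coordinate linearly to $\max_i\alpha_i$ retracts $U_+$ onto the interval $\{(a,\dots,a)\mid\pi/n<a<\varphi\}$. So $U_+$ and $-U_+$ are contractible, and they must be the two components. Therefore $\operatorname{Susp}U\simeq\mathbb S^1$.

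In both cases (2.4) completes the proof of Theorem 1. □

## 3. Proof of Lemma 1

We construct one family of direction sequences that represents the generator in Statement 2.1 for both bounds at once.

Let $k=k(\psi)\ge1$ and $\mu=\lfloor n/k\rfloor$. By (0.3), $\mu\psi>\pi$, so we can choose $r$ with

$$\pi/2<r<\min\{\pi,\mu\psi/2\}.$$

Let

$$\Delta=\{y=(y_0,\dots,y_k)\in(\mathbb R^q)^{k+1}\mid|y_j|\le r,\ j=0,\dots,k\}.$$

This is a topological ball of dimension $(k+1)q=N+1$. For $y\in(\mathbb R^q)^{k+1}$, define $g_y:[0,n]\to\mathbb R^q$ as follows: $g_y(j\mu)=y_j$ for $j=0,\dots,k$, the function is affine between these points, and it is constant on $[k\mu,n]$. For $y\in\Delta$ put

$$\Gamma(y)=\big(\operatorname{Exp}g_y(0),\operatorname{Exp}g_y(1),\dots,\operatorname{Exp}g_y(n)\big).\tag{3.1}$$

By (1.4), consecutive directions in (3.1) make an angle of at most $2r/\mu<\psi$. If $y\in\partial\Delta$, then $|y_j|=r$ for some $j$, and the direction with index $j\mu$ is not in $D$. Thus $\Gamma$ maps the pair $(\Delta,\partial\Delta)$ to $(P(\psi),M(\psi))$.

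**Statement 3.1.** *If $\psi\le\varphi<\pi$ and $k(\varphi)=k$, then $\Gamma$ represents a generator of $H_{N+1}(P(\varphi),M(\varphi))$.*

***Proof.*** Let $m=m(\varphi)$. Partition $\{0,\dots,n\}$ into the blocks

$$I_j=\{jm,\dots,\min\{(j+1)m-1,n\}\},\qquad j=0,\dots,k.$$

We have $m\le\mu$ and $j\mu\in I_j$, because $j\mu\le n$ and

$$0\le j(\mu-m)\le k(\mu-m)\le n-km<m.$$

Let $t_j=(\min I_j+\max I_j)/2$. Since the blocks are disjoint and ordered,

$$t_0<\dots<t_k,\qquad t_j>(j-1)\mu\quad(j\ge1),\qquad t_j<(j+1)\mu\quad(j<k).\tag{3.2}$$

For $u\in P(\varphi)$, let $c_j(u)$ be the unit vector in the direction of $u_{\lfloor t_j\rfloor}+u_{\lceil t_j\rceil}$. For $i\in I_j$ we have

$$\angle(u_i,c_j(u))\le|i-t_j|\varphi\le(m-1)\varphi/2\le\pi/2.$$

So if $c_j(u)=p$ for all $j$, then all $u_i$ lie in $D$. Writing $\mathbf p=(p,\dots,p)$, we obtain a map of pairs

$$c=(c_0,\dots,c_k):(P(\varphi),M(\varphi))\to\big((\mathbb S)^{k+1},(\mathbb S)^{k+1}\setminus\{\mathbf p\}\big).$$

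Next we show that the linear map $Ly=(g_y(t_0),\dots,g_y(t_k))$ is invertible. This is the piecewise linear case of the Schoenberg–Whitney interpolation theorem [11], and we include the argument.

Suppose that $Ly=0$ and $y\ne0$. Take a maximal run $a\le j\le b$ of indices with $y_j\ne0$. If $t_a\le a\mu$, then (3.2) makes $g_y(t_a)$ a positive multiple of $y_a$, which is impossible. So $t_a>a\mu$, and in the same way $t_b<b\mu$. Let $j$ be the last index of the run with $t_j>j\mu$. Then $j<b$, and $t_j,t_{j+1}$ are distinct zeros of $g_y$ in $[j\mu,(j+1)\mu]$. As $g_y$ is affine there, $y_j=0$, a contradiction.

Now suppose that $c_j(\Gamma(y))=p$. Then $p$ is the midpoint of the shortest arc between $\operatorname{Exp}g_y(\lfloor t_j\rfloor)$ and $\operatorname{Exp}g_y(\lceil t_j\rceil)$. Since $\operatorname{Exp}$ is injective on the ball of radius $r$, it follows that $g_y(\lfloor t_j\rfloor)=-g_y(\lceil t_j\rceil)$, that is, $g_y(t_j)=0$.

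Thus $0$ is the only point that $c\Gamma$ sends to $\mathbf p$. The differential of $c\Gamma$ at $0$ is $L$, so its local degree there is $\pm1$. By excision, the composition

$$H_{N+1}(\Delta,\partial\Delta)\xrightarrow{\ \Gamma_*\ }H_{N+1}(P(\varphi),M(\varphi))\xrightarrow{\ c_*\ }H_{N+1}\big((\mathbb S)^{k+1},(\mathbb S)^{k+1}\setminus\{\mathbf p\}\big)$$

is an isomorphism. The middle group is $\mathbb Z$ by Statement 2.1, so $\Gamma_*$ is an isomorphism. □

***Proof of Lemma 1.*** If $k(\psi)=k(\varphi)=0$, both sets are contractible by Theorem 1.

Let $k\ge1$. Apply Statement 3.1 to the bounds $\psi$ and $\varphi$. Together with Statement 2.1, it shows that the inclusion of $(P(\psi),M(\psi))$ in $(P(\varphi),M(\varphi))$ is a homology isomorphism. By (2.2), the same is true of $M(\psi)\subset M(\varphi)$. For $d\ge3$ both spaces are simply connected, and Whitehead's theorem finishes the proof.

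For $d=2$, the constructions giving the first equivalence in (2.4) commute with the inclusion $U(\psi)\subset U(\varphi)$. Our inclusion therefore corresponds to the map $\operatorname{Susp}U(\psi)\to\operatorname{Susp}U(\varphi)$, extended by the identity on the arc. By the five lemma, this map of suspensions is a homology isomorphism. Both suspensions have the homotopy type of $\mathbb S^k$, so it is a homotopy equivalence. It remains one after the arc is attached. □

## 4. Proof of Theorem 2

By Section 1.1, a reduction exists exactly when the inclusion $\iota:M(\varphi)\to M(\chi)$ is homotopic to a map with values in $M(\psi)$. In view of (0.3), we must show that this happens if and only if

$$k(\psi)=k(\varphi)\qquad\text{or}\qquad\big(k(\psi)\ge1\ \text{ and }\ k(\chi)>k(\varphi)\big).\tag{4.1}$$

**Sufficiency.** If $k(\psi)=k(\varphi)$, Lemma 1 deforms the identity of $M(\varphi)$ to a map into $M(\psi)$.

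Suppose that $k(\psi)\ge1$ and $k(\chi)>k(\varphi)$. Take $\sigma:\mathbb S\to M(\psi)$ from Statement 2.2. We show that $\iota$ is homotopic to $\sigma\rho$ in $M(\chi)$.

By Theorem 1 we may replace $M(\varphi)$ by a CW complex of dimension $N(\varphi)$, and $M(\chi)$ by $\mathbb S^q\vee\mathbb S^{N(\chi)}$, where $q\le N(\varphi)<N(\chi)$. By cellular approximation, both maps can be deformed into the summand $\mathbb S^q$. On this summand $\rho$ has degree $\pm1$ by (2.2), so it is a homotopy equivalence. Since $\rho\iota=\rho=\rho\sigma\rho$, the two maps are homotopic.

**Necessity.** Suppose that a reduction exists and that $k(\psi)<k(\varphi)$. Then $\iota_*$ factors through $H_*(M(\psi))$.

Since $k(\varphi)\ge1$, Statement 2.2 gives a map $\sigma:\mathbb S\to M(\varphi)$ with $\rho\iota\sigma=\mathrm{id}$. So $\iota_*$ is nonzero on $H_q$. Hence $M(\psi)$ is not contractible, which means that $k(\psi)\ge1$.

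Now $q\le N(\psi)<N(\varphi)$, so $H_{N(\varphi)}(M(\psi))=0$. Thus $\iota_*$ vanishes on the nonzero group $H_{N(\varphi)}(M(\varphi))$. By Lemma 1, this is impossible if $k(\chi)=k(\varphi)$. Hence $k(\chi)>k(\varphi)$, and (4.1) holds. □

**Remark 4.1.** The lower bound in part 2 already applies to an explicit compact family. Construct (3.1) for the bound $\varphi$ and restrict it to $\partial\Delta$. Give the edges the lengths (1.2), and move the end point to $B$ by (1.1). This produces an $N$-dimensional sphere of admissible lines. By Statement 3.1 and (2.2), its class in $H_N(X(\chi))$ is nonzero whenever $\varphi\le\chi\le\varphi_{k+1}$ and $\chi<\pi$. Since $H_N(X(\varphi_k))=0$, at every moment of any deformation within $X(\chi)$ some line of this family has a turn larger than $\varphi_k$. In particular, the lower bound persists if the vertices are confined to a sufficiently large coordinate box $\boldsymbol Q$, as in [1].

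## 5. On convex descriptions of the admissible set and on objective functions

***Proof of Statement 0.1.*** 1) Every nonempty intersection of the convex sets is contractible. By Leray's theorem for open covers and for finite closed covers [12, Section II.5], the sheaf cohomology of their union equals the cohomology of the nerve of the cover. The set $X(\varphi)$ is semialgebraic, hence locally contractible, so its sheaf cohomology is its singular cohomology.

By Theorem 1, the nerve has nonzero cohomology in degree $N(\varphi)\ge1$. A simplicial complex on $r$ vertices has no reduced cohomology in degrees greater than $r-2$. Therefore $r\ge N(\varphi)+2$.

2) By [13, Theorem 3.5], $X^\circ(\varphi)$ has the homotopy type of a CW complex with one $i$-cell for each critical point of index $i$. By Section 1.1, $X^\circ(\varphi)\simeq X(\varphi)$, so its homology in degree $N(\varphi)$ is nonzero. Hence there is a cell of that dimension. □

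## 6. Conclusion

For polygonal lines joining two distinct points of $\mathbb R^d$, $d\ge2$, and subject only to (0.1) with $\varphi\in(0,\pi)$, we have established the following.

1. The set $\boldsymbol S^{(n)}(A,B,\varphi)$ is homeomorphic to a convex set exactly when $n\varphi\le\pi$. Beyond this bound it has the homotopy type of $\mathbb S^{d-1}\vee\mathbb S^{(k+1)(d-1)-1}$, where $k=k(\varphi)$.

2. For $n\varphi>\pi$, a continuous procedure that keeps all lines admissible can lower the angle bound to any value above $\pi/\lfloor n/k\rfloor$, and no further. An explicit sphere of admissible lines realizes the obstruction.

3. For $n\varphi>\pi$, allowing intermediate turns up to $\chi<\pi$ changes nothing while $\chi\le\pi/\lfloor n/(k+1)\rfloor$. For larger $\chi$, the attainable bounds are exactly those above $\pi/n$. None of these thresholds depends on the dimension.

## References

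1. Nefedov V. N. Problem of finding an optimal piecewise linear path connecting two given points with the possibility of making $n$ turns. arXiv:2605.15449, 2026.
2. Nefedov V. N. Description of the set of admissible piecewise-linear routes with $n$ turns in the three-dimensional case. arXiv:2606.17768, 2026.
3. Saldanha N. C., Zühlke P. Homotopy type of spaces of curves with constrained curvature on flat surfaces. arXiv:1410.8590.
4. Ayala J. On the topology of the spaces of curvature constrained plane curves. arXiv:1404.4378.
5. Hatcher A. *Algebraic Topology*. Cambridge University Press, 2002.
6. Brown M. Locally flat imbeddings of topological manifolds. *Ann. of Math.* 75 (1962), 331–341.
7. Iversen B. *Cohomology of Sheaves*. Springer, 1986.
8. Spanier E. H. *Algebraic Topology*. McGraw-Hill, 1966.
9. Guillermou S., Kashiwara M., Schapira P. Sheaf quantization of Hamiltonian isotopies and applications to nondisplaceability problems. *Duke Math. J.* 161 (2012), 201–245.
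10. Horn R. A. On Fenchel's theorem. *Amer. Math. Monthly* 78 (1971), 380–381.
11. Schoenberg I. J., Whitney A. On Pólya frequency functions. III. *Trans. Amer. Math. Soc.* 74 (1953), 246–259.
12. Godement R. *Topologie algébrique et théorie des faisceaux*. Hermann, 1958.
13. Milnor J. *Morse Theory*. Princeton University Press, 1963.
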